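\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{On distribution-free extensions of Kendall's tau to random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2024) proposed two multivariate versions of the Chatterjee-Kendall test. One is calibrated by permutations and breaks down in high dimensions. The other is distribution-free but has little power against linear dependence. This work shows that Kendall's null distribution can be kept in every dimension at a bounded cost in efficiency. First, for two vectors in $\R^p$ with densities, we give a U-statistic of order two that is Kendall's tau when $p=1$ and has exactly Kendall's null distribution for every sample size and every $p$. For standard normal vectors with cross-covariance $\rho I_p$, its Pitman efficiency exceeds $9/(4\pi)\approx0.716$ for every $p$, whereas Kendall's tau after a Borel isomorphism has efficiency at most $1/p$. Second, we prove that this constant is optimal. Every bounded U-statistic of order two whose null mean and asymptotic variance do not depend on the marginal densities has efficiency at most $9/(4\pi)+o(1)$ in that model as $p\to\infty$. Finally, we give an exactly distribution-free test that learns the direction of dependence. For local Gaussian alternatives with well-conditioned marginal covariances, and dimensions diverging at any rate, it has more than $99.9\%$ of the efficiency of the distance correlation $t$-test.
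\end{abstract}

\section{Introduction}
Let $(X_i,Y_i)_{i=1,\dots,n}$ be $i.i.d.$ copies of a pair of random vectors $X\in\R^p$ and $Y\in\R^q$, each of which has a density. We consider the testing problem
\begin{align*}
H_0&: X\perp Y,\\
H_a&: X\not\perp Y.
\end{align*}
A statistic is \emph{distribution-free} if its law under $H_0$ is the same for all marginal densities. Its p-values can then be tabulated once, which matters when thousands of hypotheses are tested together.

For $p=q=1$, Kendall's correlation \cite{kendall} is
\begin{equation*}
\tau_n=\frac{2}{n(n-1)}\sum_{i<j}\sgn[(X_i-X_j)(Y_i-Y_j)].
\end{equation*}
It is an average of bounded comparisons between two observations, it is distribution-free, and its efficiency at the normal law is $9/\pi^2\approx0.912$. Chatterjee's correlation $\xi_n$ \cite{chatterjee} is also distribution-free and is consistent against all alternatives, but it is weak against monotonic dependence. Zhang \cite{zhang} showed that the two statistics are asymptotically independent under $H_0$ and combined them into one test.

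For random vectors, Zhang examined two replacements for $\tau_n$. The statistic of Grothe et al.\ \cite{grothe} compares vectors coordinate by coordinate. It is not distribution-free, and in high dimensions hardly any pairs are comparable. The other replacement maps each vector to a scalar by a Borel isomorphism, following Chatterjee \cite{survey}. This preserves the null distribution, but Zhang's simulations show that most of the power against linear dependence is lost. For high dimensions he recommends the distance correlation $t$-test \cite{dc}, whose level is only asymptotic.

Two other routes to distribution-free tests are known. Optimal transport ranks \cite{debsen,sdh} yield analogues of Spearman's and Kendall's statistics with high efficiency in fixed dimension \cite{sdhh,dbs}. These ranks depend on the whole sample, the null laws depend on the dimension, and the high-dimensional theory is left open in \cite{dbs}. Heller et al.\ \cite{hgh} and Biswas et al.\ \cite{bsg} traverse a graph on the $X$'s and rank distances between the $Y$'s sequentially. Their tests are distribution-free in every dimension, but we know of no efficiency guarantee for them.

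This leaves three questions. Can an average of pairwise comparisons of vectors be distribution-free and keep its efficiency as the dimension grows? If so, how efficient can it be? And can a distribution-free test with an explicit null law match the distance correlation $t$-test in high dimensions?

Section 2 answers these questions for Gaussian alternatives. The first and third have positive answers, and the answer to the second is $9/(4\pi)$. Section 3 discusses the limitations of the results. All proofs are in the Appendix.

\section{Method}
\subsection{Extension of Kendall's tau to random vectors}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\Phi$ for the standard normal $c.d.f.$ List the observations as $(X_{(i)},Y_{(i)})$, $i=1,\dots,n$, by any rule that uses only the $X$'s. At step $i$, choose a score function $g_i:\R^q\to\R$. It may depend measurably on all the $X$'s and on $Y_{(1)},\dots,Y_{(i-1)}$. Define the sequential rank
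\begin{equation}\label{K}
K_i=\#\{j>i:\ g_i(Y_{(j)})<g_i(Y_{(i)})\},
\end{equation}
where tied scores are ordered by the lexicographic order of $\R^q$.

\begin{Lem}\label{lem1}
Under $H_0$, the ranks $K_1,\dots,K_{n-1}$ are independent, and $K_i$ is uniform on $\{0,\dots,n-i\}$.
\end{Lem}

The mechanism of Lemma \ref{lem1} is not new. It underlies the tests in \cite{hgh,bsg} and the independence of online conformal p-values \cite{vovk}. We use it to let each observation rank the $Y$'s in its own direction. For $p=q$, define
\begin{equation}\label{tau}
\tau_n^{\circ}=\frac{2}{n(n-1)}\sum_{(i,j):\ |X_i|>|X_j|}\sgn\langle X_i,\ Y_i-Y_j\rangle .
\end{equation}
A pair is concordant if the observation whose $X$ lies farther from the origin also has its $Y$ farther along the direction of that $X$. The statistic equals $1$ when $Y=aX+b$ with $a>0$, and $-1$ when $a<0$. It is unchanged by a common rotation of $X$ and $Y$, and it takes $O(n^2p)$ operations.

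The statistic (\ref{tau}) is a U-statistic of order two. That is, it has the form
\begin{equation}\label{U}
U_n=\frac{2}{n(n-1)}\sum_{i<j}h(X_i,Y_i;X_j,Y_j),
\end{equation}
where the kernel $h$ is measurable, symmetric in the two observations, and does not depend on $n$. We compare such statistics in the model
\begin{equation}\label{model}
Y=\rho X+\sqrt{1-\rho^2}\,Z,\qquad X,Z\ \text{independent}\ N(0,I_p).
\end{equation}
The score at $\rho=0$ is $\langle x,y\rangle$. Let $\psi(x,y)=E[h(x,y;X,Y)]$. If $\psi$ is not constant, Hoeffding's projection and Le Cam's third lemma \cite{vdv} show that the Pitman efficiency of $U_n$, relative to the most powerful test, is
\begin{equation*}
e(h)=\mathrm{Corr}^2[\psi(X,Y),\ \langle X,Y\rangle].
\end{equation*}
Both expectations are taken at $\rho=0$.

\begin{Thm}\label{thm1}
Let $p=q$.
\begin{itemize}
\item[(a)] If $p=1$, then $\tau_n^\circ=\tau_n$ almost surely. For all $p\geq1$, $n\geq2$ and all marginal densities, $\tau_n^\circ$ has exactly the null distribution of the univariate $\tau_n$.
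\item[(b)] Let $R$ and $R'$ be independent $\chi_p$ variables. In model (\ref{model}), the efficiency of $\tau_n^\circ$ is
\[
e_p=\frac{9}{4\pi}\cdot\frac{[E\max(R,R')]^2}{p}.
\]
We have $e_p>9/(4\pi)$ for every $p$, and $e_p\to9/(4\pi)$ as $p\to\infty$.
\item[(c)] For any Borel injections $\eta_1,\eta_2:\R^p\to\R$, Kendall's tau of $(\eta_1(X),\eta_2(Y))$ has efficiency at most $1/p$ in model (\ref{model}).
\end{itemize}
\end{Thm}

For example, $e_1\approx0.912$, $e_2\approx0.940$ and $e_3\approx0.931$. Part (c) shows that the kind of power loss seen in \cite{zhang} cannot be repaired by a better choice of isomorphism.

\subsection{Optimality among pairwise statistics}
We now allow an arbitrary kernel in (\ref{U}), with no assumption of invariance, continuity or product form. Call $h$ \emph{weakly distribution-free} if it is bounded and not almost everywhere constant, and if under $H_0$ neither $E(U_n)$ nor $\sigma^2=\lim n\Var(U_n)$ depends on the marginal densities. This is the least that is needed for one normal approximation to serve all marginals.

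\begin{Lem}\label{lem2}
Let $p,q\geq1$.
\begin{itemize}
\item[(a)] Suppose that $h$ is weakly distribution-free. After an affine change of its values, $h=\pm1$ almost everywhere, $h$ changes sign when the two $Y$'s are exchanged, and $\sigma^2=4/9$.
\item[(b)] Suppose that $h$ is not almost everywhere constant and that $U_n$ is distribution-free for every $n$. Then $h$ is weakly distribution-free, up to a null set. After the same affine change, $U_n$ has the null distribution of $\tau_n$.
\end{itemize}
\end{Lem}

So Kendall's law is the only null law available to a distribution-free pairwise statistic. The next theorem shows that, in high dimensions, no such statistic improves on $\tau_n^\circ$.

\begin{Thm}\label{thm2}
Let $e_p^*$ be the supremum of $e(h)$ in model (\ref{model}) over all weakly distribution-free kernels. Then
\[
\lim_{p\to\infty}e_p^*=\inf_{p\geq1}e_p^*=\frac{9}{4\pi}.
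\]
\end{Thm}

The constant has a simple explanation. Two observations give four inner products $\langle X_i,Y_j\rangle$, which are nearly independent when $p$ is large. An efficient comparison would use all four. We show that, in the limit, a weakly distribution-free kernel can use only two of them at a time.

The loss is due to distribution-freeness and not to the use of signs. The kernel $\sgn\langle x-x',y-y'\rangle$ has limiting efficiency $1/[4\arcsin(1/4)]\approx0.989$ (Appendix A.3). Its null variance must therefore depend on the marginals when $p$ is large.

\subsection{Extension to unknown directions and high dimensions}
The statistic $\tau_n^\circ$ looks for dependence of $Y$ along the direction of $X$. When the direction is unknown, or $p\neq q$, it can be estimated from the observations already ranked. Label the two vectors so that $p\leq q$, and keep the sample in its given order. Let $\bar X_k$ and $\bar Y_k$ be the means of the first $k$ observations. Put $g_1=0$ and
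\begin{equation}\label{g}
g_i(y)=(X_i-\bar X_{i-1})^\top S_{i-1}\,y,\qquad S_k=\sum_{j\leq k}(X_j-\bar X_k)(Y_j-\bar Y_k)^\top .
\end{equation}
Let $w$ be continuous on $[0,1]$, and let $J$ be Lipschitz on $[0,1]$ with $J(1-u)=-J(u)$. Assume that neither is identically zero. With the ranks (\ref{K}), define
\begin{equation*}
T_n=\frac{1}{s_n}\sum_{i=1}^{n-1}w\Big(\frac in\Big)\,J\Big(\frac{K_i}{n-i}\Big),
\end{equation*}
where $s_n^2$ is the null variance of the sum. By Lemma \ref{lem1}, $T_n$ is under $H_0$ a sum of independent variables with known discrete laws. These laws involve neither the marginals nor the dimensions. Computing $T_n$ takes $O(npq+n^2q)$ operations.

Estimating a score on one part of the data and evaluating it on another is also the idea of the cross and martingale kernel tests \cite{skr,cr}. Those tests have asymptotic level, whereas the level here is exact.

Let $A$ and $B$ be the covariance matrices of $X$ and $Y$, and let $C$ be their cross-covariance. With $\|\cdot\|_F$ the Frobenius norm, put
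\[
\lambda_n=\frac{n\|C\|_F^2}{\sqrt2\,\|A\|_F\|B\|_F}.
\]
Han and Shen \cite{hanshen} studied Gaussian data whose joint covariance has spectrum in a fixed compact subset of $(0,\infty)$, as $\min(n,p,q)\to\infty$. They showed that the distance correlation test has the power of a normal test with mean shift $\lambda_n$, and that the corresponding separation rate is minimax optimal.

\begin{Thm}\label{thm3}
Let $(X,Y)$ be jointly normal with a law depending on $n$, and let the eigenvalues of $A$ and $B$ lie in $[1/M,M]$ for a fixed $M$. Suppose that $q\geq p\to\infty$ and $\lambda_n\to\lambda\in[0,\infty)$ as $n\to\infty$. Then
\[
T_n\xrightarrow{d}N(\kappa\lambda,1),\qquad
\kappa=\frac{\int_0^1w(t)\sqrt{2t}\,dt}{\|w\|_2}\cdot\frac{\int_0^1J(u)\Phi^{-1}(u)\,du}{\|J\|_2}.
\]
\end{Thm}

The dimensions may be much smaller or much larger than $n$. Since $\lambda_n$ is proportional to $n$, the factor $\kappa$ is the efficiency relative to the distance correlation test. Two choices are of particular interest.
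\begin{itemize}
\item For $w(t)=1-t$ and $J(u)=2u-1$, the statistic $T_n$ has exactly the standardized null law of Kendall's tau, and $\kappa=\frac45\sqrt{2/\pi}\approx0.638$.
\item For $w(t)=\sqrt t$ and $J=\Phi^{-1}$ clipped to $[-3,3]$, we have $\kappa>0.999$. As the clipping level grows, $\kappa\to1$.
\end{itemize}

Finally, Chatterjee's correlation supplies consistency, as it does in \cite{zhang}. Let $\xi_n^{sym}$ be the larger of $\xi_n(\eta_1(X),\eta_2(Y))$ and $\xi_n(\eta_2(Y),\eta_1(X))$, where $\eta_1,\eta_2$ are Borel injections into $\R$. Following the power enhancement principle \cite{fan}, we give it a vanishing share of the level $\alpha\in(0,1)$.

\begin{Cor}\label{cor1}
Let $\alpha_n=\alpha/\sqrt n$. Reject $H_0$ if $T_n$ exceeds its null $(1-\alpha+\alpha_n)$-quantile, or if $\xi_n^{sym}$ exceeds its null $(1-\alpha_n)$-quantile. Neither critical value depends on the marginals or the dimensions, and the level is at most $\alpha$ in finite samples. The test is consistent against every fixed alternative. Under the assumptions of Theorem \ref{thm3}, its power is at least $\Phi(\kappa\lambda-\Phi^{-1}(1-\alpha))+o(1)$.
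\end{Cor}

\section{Discussion and conclusions}
A Borel isomorphism imposes one order on all the $Y$'s, and this is why its Kendall statistic loses a factor of at least $p$ in model (\ref{model}). One order is not needed for distribution-freeness: each observation may use its own. Among pairwise statistics, this freedom raises the limiting efficiency from $0$ to exactly $9/(4\pi)$. If the order may also depend on earlier observations, almost nothing is lost against the distance correlation test in the setting of Theorem \ref{thm3}. Permutation tests have exact level too, but their reference distribution must be recomputed for each data set.

The results have some limitations. The null distributions hold for all marginal densities, but the efficiencies are proved only for local Gaussian alternatives, and we report no simulations. The statistic $\tau_n^\circ$ depends on the origin of the $X$-space. Centering the $X$'s at their sample mean preserves its null law by Lemma \ref{lem1}, but the result is no longer a U-statistic. The statistic $T_n$ depends on the order of the sample, which should be fixed before the data are examined. Theorem \ref{thm2} does not determine $e_p^*$ for fixed $p$, and it does not cover kernels of higher order.

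\section*{Appendix}
\subsection*{A.1. Proofs of Lemma \ref{lem1} and Theorem \ref{thm1}}
For Lemma \ref{lem1}, condition on all the $X$'s and on the set of the $n$ distinct $Y$ values. Under $H_0$, the sequence $(Y_{(1)},\dots,Y_{(n)})$ is a uniformly random arrangement of this set. Condition also on $Y_{(1)},\dots,Y_{(i-1)}$. This fixes $K_1,\dots,K_{i-1}$, and it fixes the linear order that $g_i$ induces on the remaining $n-i+1$ values. Since $Y_{(i)}$ is uniform on these values, $K_i$ is uniform on $\{0,\dots,n-i\}$. This proves the lemma.

\emph{Part (a).} If $p=1$ and $|X_i|>|X_j|$, then $\sgn X_i=\sgn(X_i-X_j)$, so $\tau_n^\circ=\tau_n$. For general $p$, list the observations by decreasing $|X_i|$ and take $g_i(y)=\langle X_{(i)},y\rangle$. Under $H_0$ there are almost surely no ties, and
\[
\tau_n^\circ=\frac{4}{n(n-1)}\sum_{i}K_i-1 .
\]
By Lemma \ref{lem1}, its law is the same as for $p=1$.

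\emph{Part (b).} Consider any kernel that changes sign when the $Y$'s are exchanged and has $\sigma^2=4/9$. Then $E\psi=0$ and $E\psi^2=\sigma^2/4=1/9$. The four terms of $\langle X_1-X_2,Y_1-Y_2\rangle$ contribute equally to its covariance with $h$. Hence
\begin{equation}\label{eff}
e(h)=\frac{9}{16p}\Big(E\big[h(X_1,Y_1;X_2,Y_2)\,\langle X_1-X_2,Y_1-Y_2\rangle\big]\Big)^2 .
\end{equation}
By part (a), this applies to $\tau_n^\circ$. For a unit vector $u$ and $D\sim N(0,2I_p)$, we have $E[D\sgn\langle u,D\rangle]=2u/\sqrt\pi$. So the expectation in (\ref{eff}) is
\[
\frac{4}{\sqrt\pi}E\Big[\Big\langle\frac{X_1}{|X_1|},X_1-X_2\Big\rangle;\ |X_1|>|X_2|\Big]=\frac{2\mu}{\sqrt\pi},\qquad\mu=E\max(R,R'),
\]
because $X_2$ is symmetric. This gives the formula for $e_p$.

Let $f$ and $F$ be the density and $c.d.f.$ of $R$. Then $\mu=2E[RF(R)]=\int_0^\infty(1-F^2)$. Since $f'(r)=[(p-1)/r-r]f(r)$, integration by parts gives
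\[
\mu/2=(p-1)E[F(R)/R]+\textstyle\int f^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac\mu2\,E[F(R)/R]\geq[EF(R)]^2=\frac14,\qquad
\mu\int f^2\geq\Big(\int f\sqrt{1-F^2}\Big)^2=\frac{\pi^2}{16}.
\]
Therefore $\mu^2\geq p-1+\pi^2/8>p$. Also $\mu=ER+\frac12E|R-R'|\leq\sqrt p+1$, because $\Var R\leq1$. This proves (b).

\emph{Part (c).} Here $\psi(x,y)=a(x)b(y)$ for centered functions $a$ and $b$. By Bessel's inequality,
\[
|E[\psi(X,Y)\langle X,Y\rangle]|=|\langle E[a(X)X],E[b(Y)Y]\rangle|\leq\|a\|_2\|b\|_2=\|\psi\|_2 .
\]
Since $\Var\langle X,Y\rangle=p$, the efficiency is at most $1/p$. \qed

\subsection*{A.2. Proof of Lemma \ref{lem2}}
We use two standard tools.

\emph{Completeness.} Let $G(x_1,\dots,x_k;y_1,\dots,y_k)$ be bounded, and symmetric in the $x$'s and in the $y$'s separately. If its null mean is the same for all marginal densities, then $G$ is constant almost everywhere. Indeed, subtract the mean and polarize in each density. The resulting function integrates to zero against every product of $2k$ densities.

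\emph{Copies.} A \emph{$k$-copy} of a variable in $[0,1]$ keeps its first $k$ binary digits and redraws the others independently and uniformly. Suppose that finitely many variables have an absolutely continuous joint law. Adjoining copies keeps the law absolutely continuous, so statements that hold almost everywhere remain almost surely true. Moreover, replacing some arguments of a bounded measurable function by $k$-copies changes its value by $o_P(1)$ as $k\to\infty$. For Lebesgue measure this follows from $L^1$ approximation by dyadic step functions, and it transfers to any absolutely continuous law. We apply the same operation to a standard normal vector by writing it as a measurable function of a uniform variable.

\emph{Part (a).} Subtract the null mean, and write $s(x,x';y,y')=h(x,y;x',y')$. Completeness gives $s(x,x';y,y')+s(x,x';y',y)=0$ almost everywhere. As $h$ is symmetric, $s$ is antisymmetric in the $x$'s as well.

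Take three $x$'s and three $y$'s. Each of the six matchings between them gives three observations, and so three values $h_1,h_2,h_3$ of the kernel. Let $V$ be the sum of $h_1h_2+h_1h_3+h_2h_3$ over the six matchings. Each of these 18 products has null mean $\sigma^2/4$. By completeness, $V=9\sigma^2/2$ almost everywhere.

Let the three $x$'s be $x$, a $k$-copy of $x$, and $x'$, and put $a_{ij}=s(x,x';y_i,y_j)$. Pair each matching with the one that exchanges $x$ and its copy. The comparison between these two points changes sign, while the sum of the other two comparisons changes by $o_P(1)$. Letting $k\to\infty$, we obtain
\begin{equation}\label{three}
a_{21}a_{31}+a_{12}a_{32}+a_{13}a_{23}=9\sigma^2/4\quad\text{almost everywhere.}
\end{equation}
Now let $y_2$ be a $k$-copy of $y_1$. The first two terms cancel in the limit, so $s^2=9\sigma^2/4$ almost everywhere. Since $h$ is not constant, $\sigma>0$, and we rescale so that $\sigma^2=4/9$. This proves (a).

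If $a_{12}=a_{23}=a_{31}$, the left side of (\ref{three}) is $-3$, which is impossible. The same argument applies with the roles of $x$ and $y$ exchanged. Hence the following properties hold almost everywhere.
\begin{itemize}
\item[(T)] For a fixed pair of $x$'s, the relation $s=1$ is a linear order on any finite sample of $y$'s, and vice versa.
\item[(V)] For any three $x$'s and three $y$'s, $V=2$.
\end{itemize}

\emph{Part (b).} For each rational $t$, apply completeness to the proportion of the $n!$ matchings with $U_n\leq t$. It follows that, for almost all $x_1,\dots,x_n$ and $y_1,\dots,y_n$, the permutation distribution of $U_n$ equals its null distribution. For $n=2$ this shows that $h$ takes at most two values. So $h$ is weakly distribution-free, and we normalize it as in (a).

Take $x_1,x_2,y_1,\dots,y_n$ independent. For $j=2,\dots,n-1$, let $x_{j+1}$ be a $k_j$-copy of $x_j$. Choose $k_2,k_3,\dots$ successively large. With positive probability,
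\[
s(x_i,x_j;y_a,y_b)=s(x_i,x_{i+1};y_a,y_b)\quad\text{for all } i<j \text{ and } a\neq b.
\]
On this event, by (T), observation $i$ is compared with all later observations through one linear order on the $y$'s. As in the proof of Lemma \ref{lem1}, the number of concordant pairs in a random matching is a sum of independent uniform variables on $\{0,\dots,n-i\}$. This is Kendall's null distribution. \qed

\subsection*{A.3. Proof of Theorem \ref{thm2}}
Theorem \ref{thm1} gives $e_p^*>9/(4\pi)$. It remains to show that $\limsup e(h_p)\leq9/(4\pi)$ for any sequence of weakly distribution-free kernels $h_p$. Normalize them as in Lemma \ref{lem2}, and pass to a subsequence along which $e(h_p)$ converges.

\emph{Step 1: the limit array.} Let $X_1,Y_1,X_2,Y_2,\dots$ be independent $N(0,I_p)$ vectors. For distinct indices put
\[
s(i,j;k,l)=h_p(X_i,Y_k;X_j,Y_l),\qquad \ell_{ik}=\langle X_i,Y_k\rangle/\sqrt p .
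\]
We call $i,j$ rows and $k,l$ columns. Along a further subsequence these arrays converge jointly in law, and from now on $s$ and $\ell$ denote the limit. By the central limit theorem, the $\ell_{ik}$ are independent standard normal variables. Antisymmetry, (T) and (V) are conditions on finitely many signs, so they hold almost surely in the limit. By (\ref{eff}) and uniform integrability, it suffices to prove that
\begin{equation}\label{goal}
|E[s(1,2;3,4)\,\Delta]|\leq2/\sqrt\pi,\qquad\Delta=\ell_{13}+\ell_{24}-\ell_{14}-\ell_{23}.
\end{equation}

We use the Aldous--Hoover theorem \cite[Theorem 7.22]{kallenberg}. Let an array be indexed by finite tuples of distinct integers, with a law that is invariant under permutations of the integers. Then there are independent uniform variables $\zeta_I$, indexed by finite sets, such that the entry at a tuple is a fixed measurable function of the $\zeta_I$ with $I$ contained in the tuple. Thus
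\[
s(1,2;3,4)=f_\omega(a,b,c,d),\qquad a=\zeta_{13},\quad b=\zeta_{14},\quad c=\zeta_{23},\quad d=\zeta_{24},
\]
where $\omega$ collects the other twelve variables and $f_\omega=\pm1$.

Given $\omega$, the variables $\ell_{13},\ell_{14},\ell_{23},\ell_{24}$ are functions of $a,b,c,d$ respectively. Each is still standard normal. To see this, let $\phi$ be bounded with standard normal mean zero, and put $G(\zeta_1,\zeta_3)=E[\phi(\ell_{13})\mid\zeta_\emptyset,\zeta_1,\zeta_3]$. Then
\[
0=E[\phi(\ell_{13})\phi(\ell_{14})\phi(\ell_{23})\phi(\ell_{24})]=E\Big[\Big(\int_0^1G(\zeta_1,t)G(\zeta_2,t)\,dt\Big)^2\Big].
\]
As an integral operator, $G$ therefore satisfies $GG^*=0$, so $G=0$ almost surely. Countably many $\phi$ determine the conditional law.

\emph{Step 2: opposite cells do not interact.} We claim that, for independent uniform $a'$ and $d'$,
\begin{equation}\label{mixed}
f_\omega(a,b,c,d)-f_\omega(a,b,c,d')-f_\omega(a',b,c,d)+f_\omega(a',b,c,d')=0\quad\text{almost surely.}
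\end{equation}

Add a row $1'$ as follows. For $I\subset\{2,3,4\}$, let $\zeta_{I\cup\{1'\}}$ be a $k$-copy of $\zeta_{I\cup\{1\}}$, except that $\zeta_{1'3}=a'$. Then add a column $4'$. For $I\subset\{1,1',2,3\}$, let $\zeta_{I\cup\{4'\}}$ be a $k'$-copy of $\zeta_{I\cup\{4\}}$, except that $\zeta_{24'}=d'$. At each stage, the new variables not yet specified are drawn independently. The joint law is absolutely continuous, so antisymmetry, (T) and (V) hold for the rows $1,1',2$ and the columns $3,4,4'$. Write
\[
\begin{pmatrix}m_{11}&m_{12}\\ m_{21}&m_{22}\end{pmatrix}
=\begin{pmatrix}s(1,2;3,4)&s(1,2;3,4')\\ s(1',2;3,4)&s(1',2;3,4')\end{pmatrix},
\]
\[
t=s(1,1';3,4),\quad u=s(1,2;4,4'),\quad u'=s(1',2;4,4'),\quad v=s(1,1';4,4').
\]
Let $k'\to\infty$ and then $k\to\infty$. With probability tending to one, $m_{11},m_{12},m_{21},m_{22}$ are the four values of $f_\omega$ in (\ref{mixed}), in that order, and $s(1,1';3,4')=t$. On this event the six matchings have the kernel values
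\[
\begin{array}{lll}
(t,\ m_{12},\ u'),&(-t,\ m_{22},\ u),&(v,\ -m_{11},\ -m_{22}),\\
(t,\ m_{11},\ -u'),&(-t,\ m_{21},\ -u),&(-v,\ -m_{12},\ -m_{21}).
\end{array}
\]
Put $\theta=m_{11}-m_{12}-m_{21}+m_{22}$ and $r=m_{11}+m_{12}-m_{21}-m_{22}$. Property (V) reads
\begin{equation}\label{V}
t\,r+u'(m_{12}-m_{11})+u(m_{22}-m_{21})-v\theta+m_{11}m_{22}+m_{12}m_{21}=2 .
\end{equation}

Now exchange the values of $a$ and $a'$. Both are independent of all the other variables, so the joint law is unchanged. Hence, with probability tending to one, the above event occurs for both configurations. The exchange swaps the two rows of $(m_{ij})$ and replaces $t$ by some $\tilde t$. It does not affect $u,u',v$, which do not involve column 3. Subtracting the two versions of (\ref{V}) gives
\begin{equation}\label{diff}
(t+\tilde t\,)\,r+(u-u'-2v)\,\theta=0 .
\end{equation}

Suppose that $\theta\neq0$. Then $m_{1j}\neq m_{2j}$ for some $j$. By (T), $t=m_{1j}$ and $\tilde t=m_{2j}$, so $t+\tilde t=0$. Also $m_{i1}\neq m_{i2}$ for some $i$. This pair of signs belongs to row $1$ in one configuration and to row $1'$ in the other. So (T) gives $u=u'=m_{i2}$. Then (\ref{diff}) says that $v\theta=0$, which is a contradiction. Thus $\theta=0$ with probability tending to one, and (\ref{mixed}) follows. By antisymmetry in the columns, the mixed difference in $(b,c)$ vanishes too.

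We need one more constraint. Start again from the indices $1,2,3,4$. Copy row 1 with fresh variables in place of $(a,b)$, and then copy row 2 with fresh variables in place of $(c,d)$. By (T), the four rows cannot form a cycle. Passing to the limit as before, we obtain, for independent uniform $a_i,b_i,c_j,d_j$,
\begin{equation}\label{cycle}
\big(f_\omega(a_i,b_i,c_j,d_j)\big)_{i,j=1,2}\neq\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad\text{almost surely.}
\end{equation}

\emph{Step 3: one of the four variables is not used.} Fix $\omega$ outside a null set and write $f=f_\omega$. By (\ref{mixed}),
\[
f=f_0(b,c)+f_1(a;b,c)+f_2(d;b,c),
\]
where $f_1$ has mean zero in $a$ and $f_2$ has mean zero in $d$. A sum of two independent nonconstant variables takes at least three values. So for almost every $(b,c)$, either $f_1=0$ or $f_2=0$. In other words, $f$ then depends on at most one of $a,d$. Likewise, for almost every $(a,d)$, it depends on at most one of $b,c$.

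Since the mixed difference in $(b,c)$ vanishes, each of $f_0,f_1,f_2$ is additive in $b$ and $c$. Write $f_j(\cdot\,;b,c)=\alpha_j(b)-\beta_j(c)$ in $L^2[0,1]$ for $j=1,2$. The independent pairs $\alpha=(\alpha_1,\alpha_2)$ and $\beta=(\beta_1,\beta_2)$ almost surely agree in at least one coordinate. This is a closed condition, so every point in the support of $\alpha$ agrees in some coordinate with every point in the support of $\beta$. There are three cases.
\begin{itemize}
\item[(i)] One support, say that of $\beta$, is a single point. Then $f$ is a function of $(a,b,d)$ plus a function of $c$. One of the two is constant, so $f$ omits a variable.
\item[(ii)] Both supports have at least two points, and two distinct points of one support share their $j$th coordinate. Every point of the other support must then have this $j$th coordinate. Repeating the argument, so must every point of the first. Hence $f_j=0$, and $f$ omits $a$ or $d$.
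\item[(iii)] Otherwise the supports have the form $\{(z_1,z_2),(z_1',z_2')\}$ and $\{(z_1,z_2'),(z_1',z_2)\}$, with $z_1\neq z_1'$ and $z_2\neq z_2'$. Let $B_1,B_2$ and $C_1,C_2$ be the corresponding sets of $b$'s and $c$'s. All four have positive measure. On $B_i\times C_j$, the function $f$ is a nonconstant function of $d$ if $i=j$, and of $a$ if $i\neq j$. Given $b_i\in B_i$ and $c_j\in C_j$, the entries in (\ref{cycle}) are nonconstant functions of the four independent variables $d_1,a_1,a_2,d_2$. Every sign pattern then has positive probability, which contradicts (\ref{cycle}).
\end{itemize}

\emph{Step 4: the bound.} By symmetry, suppose that $f$ omits $c$. Given $b$, it depends on at most one of $a,d$. Let $\ell^*=\ell_{24}$ if it depends on $d$, and $\ell^*=\ell_{13}$ otherwise. Given $\omega$, the variable $\ell^*$ is standard normal and independent of $b$. The two unused terms of $\Delta$ contribute nothing to $E[f\Delta\mid\omega]$. Therefore
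\[
|E[f\Delta\mid\omega]|=|E[f\cdot(\ell^*-\ell_{14})\mid\omega]|\leq E[\,|\ell^*-\ell_{14}|\mid\omega]=2/\sqrt\pi .
\]
This is (\ref{goal}). \qed

For comparison, take $h=\sgn\langle x-x',y-y'\rangle$. Then $E[\psi\,\langle X,Y\rangle]/\sqrt p\to E|\Delta|/4=(2\pi)^{-1/2}$. Two comparisons that share an observation are in the limit signs of normal variables with correlation $1/4$, so $E\psi^2\to(2/\pi)\arcsin(1/4)$. This gives the efficiency quoted in Section 2.2.

\subsection*{A.4. Proof of Theorem \ref{thm3}}
The ranks are location invariant, so we center the data and change to coordinates in which $X$ and $Y$ are each standard normal. Their cross-covariance becomes $\Gamma=A^{-1/2}CB^{-1/2}$. Below, $\lesssim$ hides constants that depend only on $M$, $\lambda$, $w$ and $J$. We have $\|\Gamma\|_{op}\leq1$, and $\delta=\|\Gamma\|_F$ satisfies $n\delta^2\lesssim\sqrt{pq}$.

Let $S_k$ now be computed in the new coordinates. The score (\ref{g}) is a positive multiple of $\langle u_i,y\rangle$, where
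\[
N_i=AS_{i-1}B,\qquad\tilde X_i=\sqrt{1-1/i}\,(X_i-\bar X_{i-1}),\qquad D_i=|N_i^\top\tilde X_i|,\qquad u_i=N_i^\top\tilde X_i/D_i .
\]
Put $m=i-2$. The matrix $S_{i-1}$ has the law of $\sum_{j\leq m}X_jY_j^\top$ and is independent of $(\bar X_{i-1},X_i)$. The vector $\tilde X_i$ is standard normal. Since $s_n^2\sim n\|w\|_2^2\|J\|_2^2$ and the summands of $T_n$ are bounded, we may restrict all sums to $10\leq i<n$. We also assume $p\geq8$.

\emph{Step 1: moment bounds.} We use $E|W|^4\leq3(E|W|^2)^2$ for centered normal vectors $W$. Separating the mean and the variance of the $i.i.d.$ sum, and using $p\leq q$, gives
\begin{equation}\label{m1}
E\|N_i\Gamma^\top\|_F^2\lesssim m^2\delta^4+mp\delta^2\lesssim pq,\qquad E\|N_i\|_F^2\lesssim m^2\delta^2+mpq\lesssim mpq .
\end{equation}
The trace of $N_i\Gamma^\top$ has the law of $\sum_{j\leq m}X_j^\top A\Gamma BY_j$. Hence
\begin{equation}\label{m2}
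E\tr(N_i\Gamma^\top)=m\|C\|_F^2\lesssim\sqrt{pq},\qquad\Var\tr(N_i\Gamma^\top)\lesssim m\delta^2\lesssim\sqrt{pq}.
\end{equation}
Next let $Q=XY^\top-\Gamma$. Then $E(QQ^\top)\preceq3qI_p$ and $E(Q^\top Q)\preceq3pI_q$. For $S=S_{i-1}-m\Gamma$, expanding the fourth moment gives
\[
E\tr[(SS^\top)^2]\leq mE\|Q\|_F^4+m^2\big(\|EQQ^\top\|_F^2+2\|EQ^\top Q\|_F^2\big)\lesssim mp^2q^2+m^2pq^2 .
\]
It follows that
\begin{equation}\label{m3}
E\|N_i\|_{op}^2\lesssim mpq\,(p^{-1/2}+m^{-1/2}).
\end{equation}

For the denominator, put $x=A\tilde X_i$ and $\gamma=\Gamma^\top x/|x|$. Conditioning on $x$ and on the projections $\langle x,X_j\rangle$ in the $i.i.d.$ sum shows that
\[
D_i\stackrel{d}{=}|x|\,\chi_m\,\big|B\{\chi_m\gamma+(I-\gamma\gamma^\top)^{1/2}G\}\big|,
\]
where $x$, $\chi_m$ and $G\sim N(0,I_q)$ are independent. Projecting the vector in braces orthogonally to $\gamma$ bounds this below by a constant times a product of independent $\chi_p$, $\chi_m$ and $\chi_{q-1}$ variables. Moreover,
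\[
E[\chi_m^2|\gamma|^2]\lesssim m\delta^2/p=o(q),\qquad E|(I-\gamma\gamma^\top)^{1/2}G-G|^2\leq1.
\]
The ratios $|x|/\|A\|_F$, $\chi_m/\sqrt m$ and $|BG|/\|B\|_F$ tend to 1 in probability as $p,m\to\infty$. With $\bar D_i=\sqrt m\,\|A\|_F\|B\|_F$, we conclude that
\begin{equation}\label{m4}
E(\bar D_i/D_i)^6\lesssim1,\qquad\max_{\sqrt n\leq i<n}E(\bar D_i/D_i-1)^2\to0 .
\end{equation}

\emph{Step 2: removing the ranks.} Let $\mathcal F_i$ be generated by the first $i$ observations, and put $Z_i=\langle u_i,Y_i\rangle$. Given $\mathcal F_i$, the rank $K_i$ is binomial with parameters $n-i$ and $\Phi(Z_i)$. Hence
\[
J\Big(\frac{K_i}{n-i}\Big)=H_{n-i}(Z_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathcal F_i)=0,
\]
where $H_k(z)=E\,J(\mathrm{Bin}(k,\Phi(z))/k)$. The functions $H_k$ are odd and uniformly bounded, and they converge uniformly to $J\circ\Phi$. Since $J$ is Lipschitz, $\Var(\varepsilon_i\mid\mathcal F_k)\lesssim1/(n-i)$ for all $k\geq i$.

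Let $i<k$. Given $\mathcal F_k$, the errors $\varepsilon_i$ and $\varepsilon_k$ are functions of the standard normal vectors $(\langle u_i,Y_j\rangle)_{j>k}$ and $(\langle u_k,Y_j\rangle)_{j>k}$. Their cross-covariance is $\langle u_i,u_k\rangle I$. Gebelein's inequality \cite{gebelein}, in its vector form, says that any functions of two such vectors have correlation at most $|\langle u_i,u_k\rangle|$ in absolute value. Thus
\[
|E\varepsilon_i\varepsilon_k|\lesssim\frac{E|\langle u_i,u_k\rangle|}{\sqrt{(n-i)(n-k)}}.
\]
Now
\[
D_k|\langle u_i,u_k\rangle|\leq|\langle N_ku_i,X_k\rangle|+|N_k^\top\bar X_{k-1}|.
\]
The two terms on the right have second moments at most $E\|N_k\|_{op}^2$ and $E\|N_k\|_F^2/(k-1)$. By (\ref{m1}), (\ref{m3}) and (\ref{m4}), we get $E|\langle u_i,u_k\rangle|\lesssim p^{-1/4}+k^{-1/4}$. Writing $w_i=w(i/n)$ and summing,
\[
E\Big(\frac1{\sqrt n}\sum_iw_i\varepsilon_i\Big)^2\lesssim\frac{\log n}{n}+p^{-1/4}+n^{-1/4}\to0 .
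\]

\emph{Step 3: the drift.} Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and $X_i$. Given $\mathcal G_i$, we have $Z_i\sim N(\mu_i,1-v_i)$, where
\[
\mu_i=\frac{W_i}{D_i},\qquad W_i=\tilde X_i^\top N_i\Gamma^\top X_i,\qquad\sqrt{v_i}=\frac{|\Gamma N_i^\top\tilde X_i|}{D_i}.
\]
By (\ref{m1}) and (\ref{m2}), both numerators have second moment $\lesssim pq$. H\"older's inequality and (\ref{m4}) give
\begin{equation}\label{small}
E|\mu_i|^{3/2}+Ev_i^{3/4}\lesssim m^{-3/4}.
\end{equation}

Let $Z$ be standard normal and put $c_k=E[ZH_k(Z)]$, so that $c_k\to\int J\Phi^{-1}$. The total variation distance between $N(\mu,1-v)$ and $N(\mu,1)$ is $O(v)$. The function $\mu\mapsto EH_k(\mu+Z)$ vanishes at zero and has derivative $c_k$ there. This function and its first two derivatives are bounded uniformly in $k$. Hence
\[
\big|E[H_{n-i}(Z_i)\mid\mathcal G_i]-c_{n-i}\mu_i\big|\lesssim|\mu_i|^{3/2}+v_i^{3/4}.
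\]
By (\ref{small}),
\[
\frac1{\sqrt n}\sum_iw_iE[H_{n-i}(Z_i)\mid\mathcal G_i]=\frac1{\sqrt n}\sum_iw_ic_{n-i}\frac{W_i}{D_i}+O_P(n^{-1/4}).
\]
We make three replacements on the right.
\begin{itemize}
\item Replace $D_i$ by $\bar D_i$. The $L^1$ error is $\lesssim n^{-1/2}\sum_im^{-1/2}\|\bar D_i/D_i-1\|_2$, which tends to zero by (\ref{m4}).
\item Replace $W_i$ by $E(W_i\mid\mathcal F_{i-1})=\sqrt{1-1/i}\,\tr(N_i\Gamma^\top)$. The error is a martingale with variance $\lesssim(\log n)/n$.
\item Replace the trace by its mean. By (\ref{m2}), the $L^1$ error is $\lesssim(pq)^{-1/4}$.
\end{itemize}
What remains is
\[
\frac{\lambda_n}{n}\sum_iw_ic_{n-i}\sqrt{1-1/i}\,\sqrt{2m/n}\ \longrightarrow\ \lambda\int_0^1w(t)\sqrt{2t}\,dt\int_0^1J(u)\Phi^{-1}(u)\,du .
\]

\emph{Step 4: the fluctuation.} The variables $n^{-1/2}w_i\{H_{n-i}(Z_i)-E[H_{n-i}(Z_i)\mid\mathcal G_i]\}$ are martingale differences of size $O(n^{-1/2})$. The conditional variance of $H_{n-i}(Z_i)$ is $EH_{n-i}^2(Z)+O(|\mu_i|+v_i)$. By (\ref{small}), the conditional variances of the differences have a sum that converges in probability to $\|w\|_2^2\|J\|_2^2$. The martingale central limit theorem, together with Steps 2 and 3, gives $T_n\xrightarrow{d}N(\kappa\lambda,1)$. \qed

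\subsection*{A.5. Proof of Corollary \ref{cor1}}
Both statistics are distribution-free, with null laws that do not depend on the dimensions. The union bound gives the level.

Under $H_0$, each Chatterjee correlation has mean zero and variance
\[
\frac{(n-2)(4n-7)}{10(n+1)(n-1)^2}\leq\frac{2}{5n},
\]
see \cite{zhang23}. By Chebyshev's inequality, the critical value of $\xi_n^{sym}$ is at most a constant times $n^{-1/4}$. Under a fixed alternative, $\xi_n(\eta_1(X),\eta_2(Y))$ converges almost surely to a positive limit \cite[Theorem 8.1]{survey}. So the test is consistent.

By Lemma \ref{lem1} and Lindeberg's theorem, the critical value of $T_n$ tends to $\Phi^{-1}(1-\alpha)$. The bound on the power now follows from Theorem \ref{thm3}. \qed

\begin{thebibliography}{99}
\bibitem{kendall} Kendall, M.G. (1938). A new measure of rank correlation. \textit{Biometrika}, 30: 81-93
\bibitem{chatterjee} Chatterjee, S. (2021). A new coefficient of correlation. \textit{Journal of the American Statistical Association}, 116(536): 2009-2022
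\bibitem{zhang} Zhang, Q. (2024). On the extensions of the Chatterjee-Spearman test. Available at arXiv:2406.16859
\bibitem{grothe} Grothe, O., Schnieders, J. \& Segers, J. (2014). Measuring association and dependence between random vectors. \textit{Journal of Multivariate Analysis}, 123: 96-110
\bibitem{survey} Chatterjee, S. (2022). A survey of some recent developments in measures of association. Available at arXiv:2211.04702
\bibitem{dc} Sz\'ekely, G. \& Rizzo, M. (2013). The distance correlation $t$-test of independence in high dimension. \textit{Journal of Multivariate Analysis}, 117: 193-213
\bibitem{debsen} Deb, N. \& Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \textit{Journal of the American Statistical Association}, 118: 192-207
\bibitem{sdh} Shi, H., Drton, M. \& Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. \textit{Journal of the American Statistical Association}, 117: 395-410
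\bibitem{sdhh} Shi, H., Drton, M., Hallin, M. \& Han, F. (2021). Distribution-free tests of multivariate independence based on center-outward quadrant, Spearman, Kendall, and van der Waerden statistics. Available at arXiv:2111.15567
\bibitem{dbs} Deb, N., Bhattacharya, B.B. \& Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. Available at arXiv:2104.01986
\bibitem{hgh} Heller, R., Gorfine, M. \& Heller, Y. (2012). A class of multivariate distribution-free tests of independence based on graphs. \textit{Journal of Statistical Planning and Inference}, 142: 3097-3106
\bibitem{bsg} Biswas, M., Sarkar, S. \& Ghosh, A.K. (2016). On some exact distribution-free tests of independence between two random vectors of arbitrary dimensions. \textit{Journal of Statistical Planning and Inference}, 175: 78-86
\bibitem{vovk} Vovk, V., Gammerman, A. \& Shafer, G. (2005). \textit{Algorithmic Learning in a Random World}. Springer
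\bibitem{vdv} van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press
\bibitem{skr} Shekhar, S., Kim, I. \& Ramdas, A. (2023). A permutation-free kernel independence test. \textit{Journal of Machine Learning Research}, 24
\bibitem{cr} Chatterjee, A. \& Ramdas, A. (2025). A martingale kernel two-sample test. Preprint
\bibitem{hanshen} Han, Q. \& Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. Available at arXiv:2106.07725
\bibitem{fan} Fan, J., Liao, Y. \& Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica}, 83(4): 1497-1541
\bibitem{kallenberg} Kallenberg, O. (2005). \textit{Probabilistic Symmetries and Invariance Principles}. Springer
\bibitem{gebelein} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \textit{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21: 364-379
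\bibitem{zhang23} Zhang, Q. (2023). On the asymptotic null distribution of the symmetrized Chatterjee's correlation coefficient. \textit{Statistics \& Probability Letters}, 194
\end{thebibliography}
\end{document}
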